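# Giant Components of a Markov-modulated Duplication-Deletion Random Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the Markov-modulated duplication-deletion random graph of Hamdi, Krishnamurthy and Yin has a giant component. Let $\delta$ be the number of deletions per duplication and let $p$ be the edge-copying probability. First, the growing graph has a giant component if and only if $\delta<\delta_c$, where $\delta_c$ is the long-run average of $p+\log p$. The transition is discontinuous: below $\delta_c$ the giant components contain almost all nodes, and just below $\delta_c$ there are infinitely many of them. Second, the largest component after $n$ duplications has order $n/\sqrt{\log n}$ at $\delta_c$, and is $n^{\gamma+o(1)}$ with an explicit $\gamma$ just above $\delta_c$. Third, it drops from polynomial to polylogarithmic size when $\delta$ passes the average of $p$. In the fixed size graph on $N$ nodes it is $O(\log N\log\log N)$.

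## I. INTRODUCTION

Duplication models describe networks in which a newcomer inherits some of the contacts of an existing member. Hamdi, Krishnamurthy and Yin [1] added two features of social networks: members leave, and the rates change with an underlying Markov chain. We study the connected components of their graph.

Let $\theta$ be an irreducible Markov chain on $\{1,\dots,M\}$ with stationary distribution $\pi$. The other parameters are $r\in[0,1]$, $p(i)\in(0,1)$ and $q(i)\in[0,1]$, with $\bar q=\sum_i\pi_iq(i)>0$. The initial graph $G_0$ is any finite simple graph with at least two nodes.

> **Algorithm 1.** A *duplication* with parameter $p$ picks a uniform node, called the parent, and adds a new node. The new node is joined to the parent, and to each neighbor of the parent independently with probability $p$. Repeat the following steps.
>
> **Step 1.** With probability $r$, perform a duplication with parameter $p(\theta)$.
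>
> **Step 2.** With probability $q(\theta)$, delete a uniform node together with its edges, and then perform a duplication with parameter $p(\theta)$.
>
> **Step 3.** Let $\theta$ make one transition.

Deletion here is uniform over all current nodes. The text of [1] also mentions two side conventions, which protect the newest node and the neighbor of a leaf. We do not impose them.

Call a duplication, together with the deletion preceding it in the case of Step 2, a *round*. Let $p_j$ be the parameter used in round $j$, and let $d_j\in\{0,1\}$ be the number of deletions in it. Let $G_n$ be the graph after $n$ rounds, and $N_n$ its number of nodes. The long-run average of $f(p_j,d_j)$ is

$$\langle f\rangle=\frac1{r+\bar q}\sum_i\pi_i\big[r f(p(i),0)+q(i)f(p(i),1)\big].$$

Define

$$\delta=\langle d\rangle=\frac{\bar q}{r+\bar q},\qquad \bar p=\langle p\rangle,\qquad \delta_c=\langle p+\log p\rangle, \tag{1}$$

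$$\psi(s)=s(\bar p-\delta)+\langle p^s\rangle-1. \tag{2}$$

The function $\psi$ is strictly convex, with $\psi(0)=0$ and $\psi'(0)=\delta_c-\delta$. If $r>0$, then $N_n\sim(1-\delta)n$. If $r=0$, the size is fixed.

### Context: Why is the component structure important?

Information spreads, and searches succeed, only within a component. A main motivation for tracking degrees in [1] is to infer from them the existence and size of a giant component. That inference uses a criterion from random graphs with independent edges, where an average degree above one produces a unique giant.

The criterion fails for Algorithm 1. Here components can split but never merge, so a giant must withstand deletions forever. We show that the average degree can grow like a power of $n$ while every component is sublinear, and that a giant need not be unique.

### Main Results and Paper Organization

*Notation:* $L_n=L_n^{(1)}\ge L_n^{(2)}\ge\cdots$ are the component sizes of $G_n$, padded with zeros. We write w.h.p. for "with probability tending to one".

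**Result 1:** *Threshold for giant components.* Sec. II shows that giants exist exactly when $\delta<\delta_c$, and that they then contain almost all nodes.

**Result 2:** *Size of the largest component.* Sec. III treats $\delta\ge\delta_c$. Together, the two sections give the following phases for $r>0$.

| Deletion rate | Largest component |
|---|---|
| $\delta<\delta_c$ | order $n$, with infinitely many giants near $\delta_c$ |
| $\delta=\delta_c$ | order $n/\sqrt{\log n}$ |
| $\delta_c<\delta<\bar p$ | between $n^{c}$ and $n^{1-c}$, with the exact exponent near $\delta_c$ |
| $\delta>\bar p$ | at most $(\log n)^C$ |

**Result 3:** *The fixed size graph.* Sec. IV shows that for $r=0$ the largest component is logarithmic, up to a factor $\log\log N$.

Sec. V gives examples. All proofs are in the Appendix.

### Related Works

Degree sequences of duplication graphs were studied in [2]. Without deletion and modulation, Algorithm 1 is the copying model of [3], which stays connected. Dey, Maitra, Manthripragada and Terlov [4] find its degree distribution and local limit for $pe^p<1$. They also show that the local limit is finite if the link to the parent is sometimes omitted. Their model has no deletion.

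Hermann and Pfaffelhuber [5], [6] find thresholds for the proportion of isolated nodes when there are no parent links, with and without edge deletion; see also [7]. For $M=1$, the condition $\delta<\delta_c$ and the rate $\min\psi$ are the survival criterion and the decay rate of a birth-death process with binomial disasters [8, Corollary 2.7]. That process describes the degree along one line of descent, apart from parent links. It does not say whether different lines are connected to each other, which is the main issue here.

Components are understood in several other models with deletion. The case $r=p=0$ is the Moran forest [9]. In the full duplication model of [10], [11] the components are cliques. Uniform attachment with node removal has a unique giant above a threshold [12]. Largest components of a duplication-divergence graph are studied numerically in [13]. We know of no earlier determination of the component structure of Algorithm 1 for $0<p<1$.

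The proofs borrow the weighted second moment method of Lyons [14], tilted lines of descent [15], and perturbed Liapunov functions [16], which are also used in [1]. A degree chain and a backward martingale similar to ours appear in [4]. The critical factor $(\log n)^{-1/2}$ has the same origin as Kozlov's survival estimate for branching processes in random environment [17].

## II. Giant Components of the Growing Markov-modulated Random Graph

In this section and the next, $r>0$. Fix $\kappa>0$ such that $\delta$ and all $p(i)$ lie in $[\kappa,1-\kappa]$. The symbol $\varepsilon_\kappa$ denotes a sufficiently small positive number depending only on $\kappa$.

**Theorem 2.1.** *Almost surely, the limits $\xi_i=\lim_n L_n^{(i)}/N_n$ exist for all $i$, and the following hold.*

*(i) If $\delta\ge\delta_c$, then $\xi_1=0$.*

*(ii) If $\delta<\delta_c$, then $\sum_i\xi_i=1$.*

*(iii) If $\delta_c-\varepsilon_\kappa<\delta<\delta_c$, then $\xi_i>0$ for every $i$.*

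The proof is in Appendix D.

*Remark 1. Outline of Proof:* Follow the ancestors of a typical node in logarithmic time. Their neighborhood grows at rate $p-\delta$, and at rate one it is thinned by the factor $p$. The logarithm of the degree therefore has drift $\delta_c-\delta$. If the drift is negative or zero, some ancestor becomes isolated, and its descendants are cut off for good.

If the drift is positive, we join two typical nodes by a path of bounded length. The interior nodes of this path are atypical: their ancestral lines are thinned at rate $p$ instead of rate one. For a sufficiently long path, a weighted count of such connections has a bounded second moment. The same estimate works at $\delta_c$ and slightly above it.

## III. Size of the Largest Component at and above the Critical Deletion Rate

### A. The Critical Point

**Theorem 3.1.** *Let $\delta=\delta_c$. For every $\varepsilon>0$ there is $C$ such that, for all large $n$,*

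$$\mathbf P\Big(\frac{n}{C\sqrt{\log n}}\le L_n\le \frac{Cn}{\sqrt{\log n}}\Big)\ge1-\varepsilon .$$

### B. The Polynomial Phase

**Theorem 3.2.** *Let $\delta>\delta_c$.*

*(i) There is $c>0$ such that $L_n\le n^{1-c}$ w.h.p.*

*(ii) If $\delta<\bar p$, then $L_n\ge n^{(\bar p-\delta)/5}$ w.h.p.*

*(iii) If $\delta<\delta_c+\varepsilon_\kappa$, then, in probability,*

$$\frac{\log L_n}{\log n}\longrightarrow\gamma:=1+\frac{\min_{s\ge0}\psi(s)}{1-\delta}.$$

The upper bounds in Theorems 3.1 and 3.2 are proved in Appendix B, and the lower bounds in Appendix E. For $M=1$, the exponent is

$$\gamma=\frac{a-a\log a-\delta}{1-\delta},\qquad a=\frac{p-\delta}{\log(1/p)}.$$

*Remark 2. Relation to the Power Law:* For $M=r=1$, the equation obtained in [1] for the power law exponent is $(1+q)(p^{\beta-1}+p\beta-p)=1+\beta q$. This is $\psi(\beta-1)=0$, which has a root $\beta>1$ exactly when $\delta_c<\delta<\bar p$. Thus there is no giant component anywhere in the power law regime of [1].

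### C. The Polylogarithmic Phase

**Theorem 3.3.** *If $\delta>\bar p$, there is $C$ such that $L_n\le(\log n)^C$ w.h.p.*

The proof is in Appendix F.

## IV. Discussion and Extension: The Fixed Size Duplication-Deletion Random Graph

The tracking results of [1] concern $r=0$, where $\delta=1$. In this case no modulation produces a large component.

**Theorem 4.1.** *Let $r=0$ and $p_{\max}=\max_ip(i)<1$. There is $C=C(p_{\max})$ such that the following holds as $N\to\infty$. For any initial graph on $N$ nodes and any $n\ge 3N\log N/(1-p_{\max})$, w.h.p.*

$$2\log N\le L_n\le C\log N\log\log N .$$

The proof is in Appendix F. In particular, two uniformly chosen nodes are w.h.p. not joined by any path, so a search along edges cannot reach a typical target.

## V. Numerical Examples

These examples evaluate the formulas above. By the degree chain of Appendix A, the expected average degree $\bar D_j$, given the sequence $(p_j,d_j)$, satisfies

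$$\bar D_j=\Big(1-\frac{d_j}{N_j-1}\Big)\Big(1+\frac{2p_j-1}{N_j}\Big)\bar D_{j-1}+\frac2{N_j}.$$

For $r>0$ it therefore tends to $2/(1+\delta-2\bar p)$ if $\psi(1)<0$, and has order $n^{\psi(1)/(1-\delta)}$ if $\psi(1)>0$.

*Example 1:* Take $M=r=1$, $p=0.5$ and $q=0.1$, as in the first example of [1]. Then $\delta=1/11$ and $\delta_c\approx-0.193$. The expected average degree tends to $22$, but there is no giant. With this $q$, giants appear when $p$ exceeds approximately $0.601$.

*Example 2:* Take $r=1$, $q\equiv0.1$, $\pi=(0.8,0.2)$ and $p=(0.9,0.01)$. Then $\bar p=0.722$ and $\delta_c\approx-0.283$. The expected average degree grows roughly as $n^{0.39}$, and there is no giant. The unmodulated graph with $p=0.722$ has the same degree growth. It has $\delta_c\approx0.396$, so almost all of its nodes lie in giants.

## VI. Conclusion

The growing duplication-deletion graph has two sharp thresholds for its largest component, at $\delta=\langle p+\log p\rangle$ and at $\delta=\langle p\rangle$. At the first we found the critical order, the exact exponent just above it, and infinitely many giants just below it.

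Some finer questions are not settled here. On the line $\delta=\bar p$ we prove only $L_n\le n^{1-c}$. We do not determine the exponent far above $\delta_c$, the number of giants far below it, or whether the factor $\log\log N$ in Theorem 4.1 is needed.

## APPENDIX

### A. Preliminaries

We condition throughout on the *schedule* $(p_j,d_j)_{j\ge1}$ and prove the results for almost every schedule. They then also hold unconditionally, and with time counted in iterations of Algorithm 1.

Let $\mathcal F_j$ be the history of the first $j$ rounds, and put

$$w_j=\frac1{N_j-1},\qquad t_n=\sum_{j=1}^n\frac1{N_j}.$$

In round $j$ the deleted node, if any, is uniform among $N_j$ nodes, and the parent is uniform among $N_j-1$ nodes. An independent *coin* $(j,y)$, with success probability $p_j$, decides whether an edge from the parent to $y$ is copied.

Until Appendix F we assume $r>0$. Constants $c,C$ never depend on the times $j,m,n$. In Appendices A and B they depend only on $\kappa$, unless stated otherwise. Note that $\psi''\ge\kappa^3$ on $(-\infty,1]$.

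**Averaging.** The law of the iterated logarithm for finite Markov chains gives $\sum_{j\le n}f(p_j,d_j)=n\langle f\rangle+o(n^{3/5})$ almost surely. In particular $N_n=(1-\delta)n+o(n^{3/5})$. Put

$$R_m(f)=\sum_{j>m}\frac{f(p_j,d_j)-\langle f\rangle}{N_j}.$$

By summation by parts, there is $j_0$, depending on the schedule, such that for all $n\ge m\ge j_0$ and all $f$,

$$\frac{\kappa n}2\le N_n\le n,\qquad \Big|t_n-t_m-\frac{\log(n/m)}{1-\delta}\Big|\le m^{-1/3},\qquad |R_m(f)|\le\|f\|_\infty m^{-1/3}. \tag{3}$$

All times below are at least $j_0$, which we enlarge when needed. From (3),

$$\prod_{m<j\le n}\Big(1+\frac{f(p_j,d_j)}{N_j}+O(N_j^{-2})\Big)=\exp\big\{\langle f\rangle(t_n-t_m)+O(m^{-1/3})\big\}. \tag{4}$$

**Lineages.** Fix $m\le n$. A *lineage* is a pair $(v,J)$, where $v$ is a node of $G_m$ and $J$ is a set of rounds in $(m,n]$. Set $x_m=v$. Let $x_j$ be the new node of round $j$ if $j\in J$, and let $x_j=x_{j-1}$ otherwise. The lineage is *realized* if, in every round $j$, the node $x_{j-1}$ is not deleted, and is the parent when $j\in J$.

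Realized lineages correspond bijectively to the nodes of $G_n$. We call $x_n$ a *descendant* of $v$, so a surviving node is its own descendant. The ancestors of adjacent nodes are equal or adjacent. Hence each component of $G_n$ descends from a connected set of $G_m$.

For $m\le\tau\le n$ put

$$a_\tau(J)=\prod_{m<j\le\tau}\Big(1-\frac{d_j}{N_j}\Big)\prod_{j\in J,\,j\le\tau}w_j,\qquad \varpi_\tau(J)=\prod_{j\in J,\,j\le\tau}p_j .$$

We omit the index when $\tau=n$. A lineage is realized with probability $a(J)$. If $v,v'$ are adjacent, then given all deletions and parents, realized lineages $(v,J)$ and $(v',J')$ end at adjacent nodes with probability $\varpi(J)\varpi(J')$.

The probability that several given lineages are all realized is zero if two distinct nodes are required to be the parent in the same round. Otherwise it is

$$\prod_{m<j\le n}\Big(1-\frac{k_jd_j}{N_j}\Big)_+\ \prod_{j\in\bigcup J}w_j, \tag{5}$$

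where $k_j$ is the number of distinct ancestors at time $j-1$. Since $(1-(k+k')z)_+\le(1-kz)_+(1-k'z)_+$, we obtain the following.

**(NC)** Consider events each of which requires certain lineages to be realized and certain adjacencies to hold between their ends. If the events use disjoint sets of starting nodes, the probability of their intersection is at most the product of their probabilities.

Let $\tau(J,J')$ be the largest $\tau\in[m,n]$ such that $J$ and $J'$ agree on $(m,\tau]$. By (5), the lineages $(v,J)$ and $(v,J')$ are both realized with probability at most $2a(J)a(J')/a_\tau(J)$. The factor 2 accounts for the shared risk of deletion in round $\tau+1$.

Given a probability measure $\mu$ on sets $J$, assign to the node $x=(v,J)$ the *mass* $\chi(x)=\mu(J)/a(J)$. The total mass of the descendants of $v$ has mean one and second moment at most $2\mathcal E(\mu)$, where

$$\mathcal E(\mu)=\sum_{J,J'}\frac{\mu(J)\mu(J')}{a_{\tau(J,J')}(J)} .$$

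For $|\sigma|\le 2$ define

$$\Lambda^{(\sigma)}_{m,n}=\prod_{m<j\le n}\Big(1-\frac{d_j}{N_j}\Big)(1+p_j^\sigma w_j),\qquad \nu_\sigma(J)=\frac{a(J)\varpi(J)^\sigma}{\Lambda^{(\sigma)}_{m,n}}.$$

Under $\nu_\sigma$, the rounds belong to $J$ independently, with probabilities $p_j^\sigma w_j/(1+p_j^\sigma w_j)$. We have $\Lambda^{(0)}_{m,n}=N_n/N_m$, and by (4), $\Lambda^{(\sigma)}_{m,n}\asymp e^{(\langle p^\sigma\rangle-\delta)(t_n-t_m)}$.

Put $\rho_\tau=1/N_{\tau+1}$ for $\tau<n$, and $\rho_n=1$. For two independent samples from $\nu_\sigma$,

$$\mathbf P\big(\tau(J,J')=\tau,\ J\cap(m,\tau]=B\big)\le C\rho_\tau\Big(\frac{a_\tau(B)\varpi_\tau(B)^\sigma}{\Lambda^{(\sigma)}_{m,\tau}}\Big)^2 . \tag{6}$$

Hence $\mathcal E(\nu_\sigma)\le C\sum_\tau\rho_\tau\Lambda^{(2\sigma)}_{m,\tau}/(\Lambda^{(\sigma)}_{m,\tau})^2$ for $|\sigma|\le1$. It follows that

$$\sup_{m,n}\mathcal E(\nu_\sigma)<\infty\qquad\text{if }\ \langle(1-p^\sigma)^2\rangle<1-\delta. \tag{7}$$

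We also use two elementary observations.

**(O1)** *A node of degree at most $K$ in $G_m$ is present and isolated in $G_{2m}$ with probability at least $c(K)>0$.* Require that its neighbors are deleted, that it is not, and that none of these nodes is a parent. The forbidden moves have probability $O((K+1)/m)$ per round, while $\sum_{m<j\le2m}d_j/N_j\ge c$.

**(O2)** *The descendants in $G_{2^\ell m}$ of a given node of $G_m$ contain a path on $\ell$ nodes with probability at least $c(\ell)>0$.* Require that the last node of the path built so far has a child in each interval $(2^{i-1}m,2^im]$, and that no node of the path is deleted.

**The degree chain.** Sample $J$ from $\nu_\sigma$, condition on $(v,J)$ being realized, and let $D_j$ be the degree of $x_j$. Write $\mathbf P_\sigma$ and $\mathbf E_\sigma$ for this law. The probability of realization does not depend on the graph, so $D$ is a Markov chain. Round $j$ acts in two stages:

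1. $D$ decreases by one with probability $d_jw_jD$.
2. If $j\in J$, then $D$ is replaced by $\mathrm{Bin}(D,p_j)+1$. Otherwise $D$ increases by one with probability $(1+p_jD)w_j$.

With masses defined by $\nu_\sigma$, and summing over the descendants of $v$,

$$\mathbf E\Big[\sum_x\chi(x)f(\deg x)\,\Big|\,\mathcal F_m\Big]=\mathbf E_\sigma f(D_n). \tag{8}$$

**Lemma A.1.** *Let $|\sigma|\le1$ and $-1\le s\le6/\kappa$. Put $f_s(p,d)=s(p-d)+p^\sigma(p^s-1)$ and $V_s(j,k)=e^{R_j(f_s)}(k+1)^s$. Then*

$$\mathbf E_\sigma[V_s(j,D_j)\mid D_{j-1}=k]=V_s(j-1,k)\exp\Big\{\frac{\psi(\sigma+s)-\psi(\sigma)+O(|s|/(k+1))}{N_j}\Big\}. \tag{9}$$

*If $s>0$, $\lambda\ne0$ and $\lambda>\psi(\sigma+s)-\psi(\sigma)$, there is $C'$, independent of $m$, $n$ and $D_m$, such that*

$$\mathbf E_\sigma(D_n+1)^s\le C'+C'(D_m+1)^se^{\lambda(t_n-t_m)}. \tag{10}$$

*Proof.* A move by $\pm1$ multiplies $(k+1)^s$ by $1\pm s/(k+1)+O(|s|/(k+1)^2)$.

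The variable $Y=(\mathrm{Bin}(k,p)+2)/(k+1)$ has mean $p+O(1/(k+1))$ and variance $O(1/(k+1))$. Apply Taylor's formula on $\{Y\ge p/2\}$. The complement has probability $O(e^{-ck})$, and on it $|Y^s-p^s|\le C|s|(k+1)^C$. Thus $\mathbf EY^s=p^s+O(|s|/(k+1))$.

Compose the two stages and use $k+1\le N_j$ to absorb terms of order $|s|N_j^{-2}$. This gives

$$\mathbf E_\sigma[(D_j+1)^s\mid D_{j-1}=k]=(k+1)^s\Big(1+\frac{f_s(p_j,d_j)+O(|s|/(k+1))}{N_j}\Big).$$

Now (9) follows from the definition of $R_j$ and from $\langle f_s\rangle=\psi(\sigma+s)-\psi(\sigma)$.

Treating large and bounded $k$ separately, (9) gives $\mathbf E_\sigma V_s(j,D_j)\le e^{\lambda/N_j}\mathbf E_\sigma V_s(j-1,D_{j-1})+C'/N_j$. Iterating proves (10). ∎

Let $\Delta_n$ be the maximum degree of $G_n$. Take $\sigma=0$, $s=6/\kappa$ and $\lambda=1+s(\bar p-\delta)_+$. Then (8) and (10) give $\mathbf E\Delta_n^s=O(e^{(\lambda+1)t_n})$. Since $(\lambda+1)/s\le1-\delta-2\kappa/3$,

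$$\mathbf E\Delta_n=O(n^{1-\kappa/2}), \tag{11}$$

with a constant depending on the schedule.

### B. Proof of the Upper Bounds in Theorems 3.1 and 3.2

Assume $\delta\ge\delta_c$ and take $\sigma=0$. Fix $n$. For the chain started from $D_j=k$, let $T$ be the first time it is zero. Put $u_j(k)=\mathbf P_0(T>n)$ and $\bar u_j=\max_{k<N_j}u_j(k)$.

**Lemma B.1.** *There is $s_0=s_0(\kappa)>0$ such that the following hold for $j\le n$.*

*(a) If $0<s\le s_0$ and $\psi(s)\le0$, then $u_j(k)\le C(k+1)^se^{\psi(s)(t_n-t_j)}$.*

*(b) If $\delta=\delta_c$, then $u_j(k)\le C\log(k+2)/\sqrt{1+t_n-t_j}$.*

*Proof.* For $0<|s|\le s_0\le1/4$ and a constant $A$ to be chosen, define

$$F(j,k)=V_s(j,k)-sV_{-1/2}(j,k)\quad(k\ge1),\qquad F(j,0)=1-As,$$

and $Y_j=e^{-\psi(s)t_j}F(j,D_j)$.

We have $\psi(-1/2)\ge\kappa^3/8$ and $|\psi(s)|\le C|s|$. So for small $s_0$ and large $k$, (9) gives

$$\frac1s\,\mathbf E_0[Y_j-Y_{j-1}\mid D_{j-1}=k]\le\frac{e^{-\psi(s)t_{j-1}}}{N_j}\big(Ck^{-3/4}-ck^{-1/2}\big).$$

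Choose $K=K(\kappa)\ge1$ such that this bound holds and is negative for $k>K$.

Now let $1\le D_j\le K$, and put $\tau=T\wedge2j$. By (O1) and $\nu_0(J\cap(j,2j]=\emptyset)\ge c$, we have $\mathbf P_0(T\le2j)\ge c_0>0$. Also $\mathbf E_0D_{2j}\le C$, and $|F(i,k)-1|\le C|s|(k+1)$ for $k\ge1$. Provided $As_0\le1/2$, it follows that

$$\frac{e^{\psi(s)t_j}}s\,\mathbf E_0[Y_\tau-Y_j\mid D_j]\le-Ac_0+C,$$

where $C$ does not depend on $A$. Take $A=C/c_0$, and then reduce $s_0$.

Observe the chain after one round when $D_j>K$, and at time $T\wedge 2j$ when $1\le D_j\le K$. Stop at $T$. We have shown that $Y/s$ is a supermartingale along these observation times.

For (a), we have $F\ge1/2$ if $s_0$ is small. Stop at $T$ or at the first observation time that is at least $n$, whichever comes first. On $\{T>n\}$ the stopped value is at least $e^{-\psi(s)t_n}/2$. Optional stopping proves (a).

For (b), take $s<0$, so that $\psi(s)\ge cs^2$. Then $Y$ is a bounded submartingale, and it tends to zero on $\{T=\infty\}$. Therefore

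$$(1+A|s|)\,\mathbf E_0e^{-\psi(s)(t_T-t_j)}\ge F(j,k)\ge1-C|s|\log(k+2).$$

So $\mathbf E_0[1-e^{-\psi(s)(t_T-t_j)}]\le C|s|\log(k+2)$. Choose $|s|=s_0(1+t_n-t_j)^{-1/2}$. If $t_n-t_j\ge1$, the integrand is at least $c$ on $\{T>n\}$, which proves (b). Otherwise (b) is trivial. ∎

**Lemma B.2.** *The function $u_j$ is nondecreasing and concave on $\{0,\dots,N_j-1\}$. Consequently $|u_j(k\pm1)-u_j(k)|\le\bar u_j/k$ for $k\ge1$.*

*Proof.* Use backward induction from $u_n(k)=\mathbf 1\{k\ge1\}$. Write $\nabla f(k)=f(k+1)-f(k)$. Each move of the chain preserves monotonicity. Consider a death with probability $zk$, a birth with affine probability $b(k)$, and the binomial move. They turn $f$ into functions whose second differences are, respectively,

$$(1-z(k+2))\nabla^2f(k)+zk\nabla^2f(k-1),$$

$$(1-b(k))\nabla^2f(k)+b(k+2)\nabla^2f(k+1),$$

$$p_j^2\,\mathbf E\nabla^2f(\mathrm{Bin}(k,p_j)+1).$$

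All coefficients are nonnegative, so concavity is preserved. Lowering the value at $0$ to zero also preserves both properties. ∎

For a component $\mathcal C$ of $G_j$, put

$$H_j(\mathcal C)=\frac1{N_j}\sum_{x\in\mathcal C}u_j(\deg x),\qquad \Phi_j=\sum_{\mathcal C}H_j(\mathcal C)^2 .$$

Then $L_n^2\le1+N_n^2\Phi_n$ and $\Phi_{j_0}\le\bar u_{j_0}^2$.

For a component $\mathcal C$ of $G_{j-1}$, let $H'(\mathcal C)$ be the sum of $u_j(\deg y)/N_j$ over its descendants $y$ in $G_j$. Let $H^\circ(\mathcal C)$ be the same sum over $\mathcal C$ itself, with degrees taken in $G_{j-1}$. Components never merge, so $\Phi_j\le\sum_{\mathcal C}H'(\mathcal C)^2$.

If $|\mathcal C|\ge2$, then (8) gives $\mathbf E[H'(\mathcal C)\mid\mathcal F_{j-1}]=H_{j-1}(\mathcal C)$. If $|\mathcal C|=1$, then $H_{j-1}(\mathcal C)=H^\circ(\mathcal C)=0$. A variance is at most the second moment about any fixed point, so

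$$\mathbf E[\Phi_j\mid\mathcal F_{j-1}]\le\Phi_{j-1}+\mathbf E\Big[\Big(\sum_{\mathcal C}|H'(\mathcal C)-H^\circ(\mathcal C)|\Big)^2\,\Big|\,\mathcal F_{j-1}\Big].$$

In any graph put $h(v)=1+\sum_{x\sim v}1/\deg x$. By Lemma B.2, deleting or duplicating $v$ changes the summands $u_j(\deg x)$ by at most $2\bar u_jh(v)$ in total. The average of $h$ over the nodes is at most $2$. Moreover $h\le1+\Delta_{j-1}$, both before and after the deletion. The last expectation is therefore at most $C\bar u_j^2(1+\Delta_{j-1})/N_j^2$. By (11),

$$\mathbf E\Phi_n=O\Big(\sum_{j_0\le j\le n}\bar u_j^2\,j^{-1-\kappa/2}\Big). \tag{12}$$

If $\delta=\delta_c$, Lemma B.1(b) gives $\bar u_j^2\le C(\log j)^3/\log n$. Thus $\mathbf EL_n^2=O(n^2/\log n)$, which proves the upper bound in Theorem 3.1.

If $\delta>\delta_c$, take $s\in(0,s_0]$ with $\psi(s)<0$, and put $\alpha=-\psi(s)/(1-\delta)$. Lemma B.1(a) gives $\bar u_j\le Cj^{s+\alpha}n^{-\alpha}$. Since $\alpha\le Cs$, we may reduce $s_0(\kappa)$ so that $2s+2\alpha<\kappa/2$. Then (12) gives

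$$\mathbf EL_n^2=O(n^{2-2\alpha}),$$

which proves Theorem 3.2(i).

Finally, take $\varepsilon_\kappa\le\kappa^3s_0/2$ and suppose $0<\delta-\delta_c<\varepsilon_\kappa$. Since $\psi''\ge\kappa^3$ on $[0,1]$, the minimizer $s_*$ of $\psi$ lies in $(0,s_0)$, and $\psi(1)>0$. Choosing $s=s_*$ gives the upper bound in Theorem 3.2(iii). ∎

### C. Connecting Two Lineages

Throughout this subsection assume

$$\eta:=\psi(1)=2\bar p-1-\delta>0 .$$

This holds whenever $\delta<\delta_c+\varepsilon_\kappa$. Put $S_\tau(J)=\log\big(\varpi_\tau(J)\Lambda^{(1)}_{m,\tau}\big)$. Call a probability measure $\mu$ on subsets of $(m,n]$ *$K$-admissible* if

- (A1) $\mu(j\in J)\le K/N_j$ for every $j$;
- (A2) $\sum_{\tau=m}^n\rho_\tau e^{-S_\tau(J)}\le K$ whenever $\mu(J)>0$;
- (A3) $\mathcal E(\mu)\le K$.

**Lemma C.1.** *For all $K,\varepsilon>0$ there are $\ell$, $m_1$ and $c>0$ with the following property. Let $n\ge m\ge m_1$, let $\mu$ be $K$-admissible, and let $\Pi$ be a path on $\ell$ nodes in $G_m$. Given $\mathcal F_m$, with probability at least $1-\varepsilon$ some component of $G_n$ contains descendants of $\Pi$ of total mass at least $c$.*

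*Proof.* Let $k=\lceil4/\eta\rceil$, and first consider a single path $v_0,\dots,v_{k+1}$. Give $\mathbf J=(J_0,\dots,J_{k+1})$ the law $\nu=\mu\otimes\nu_1^{\otimes k}\otimes\mu$. Let $A(\mathbf J)$ be the event that all the lineages $(v_i,J_i)$ are realized and that consecutive ones end at adjacent nodes. Set

$$b(\mathbf J)=\prod_{i=0}^{k+1}a(J_i)\prod_{i=0}^k\varpi(J_i)\varpi(J_{i+1}),\qquad Z=\sum_{\mathbf J}\nu(\mathbf J)\frac{\mathbf 1_{A(\mathbf J)}}{b(\mathbf J)} .$$

*First moment.* By (A1), the $J_i$ are disjoint with probability $1-O(1/m)$. When they are, (5) gives $\mathbf P(A(\mathbf J))=(1-O(1/m))\,b(\mathbf J)$. So $\mathbf EZ\ge1/2$ for large $m$.

*Overlap of two configurations.* Take $\mathbf J,\mathbf J'$, and put $\tau_i=\tau(J_i,J_i')$. Suppose both configurations are realized. A coin used in round $j$ for the edge $(i,i+1)$ is common to them only if they have the same two ancestors at time $j$, that is, only if $j\le\tau_i\wedge\tau_{i+1}$. With (5) this gives

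$$\frac{\mathbf P(A(\mathbf J)\cap A(\mathbf J'))}{b(\mathbf J)b(\mathbf J')}\le\prod_{i=0}^{k+1}\frac2{a_{\tau_i}(J_i)}\ \prod_{i=0}^k\frac1{\varpi_{\tau_i\wedge\tau_{i+1}}(J_i)\,\varpi_{\tau_i\wedge\tau_{i+1}}(J_{i+1})}. \tag{13}$$

Replacing $\tau_0$ and $\tau_{k+1}$ by $n$ in the second product can only increase it. Make this replacement, omit the factors $i=0,k+1$ from the first product, and average over $J_i,J_i'$ for $1\le i\le k$. Call the result $I(J_0,J_{k+1})$. We claim that

$$I(J_0,J_{k+1})\le C\qquad\text{on the support of }\mu\otimes\mu. \tag{14}$$

Fix $\tau_1,\dots,\tau_k$, with $\tau_0=\tau_{k+1}=n$. Let $e_i(j)\in\{0,1,2\}$ be the number of indices $i'=i\pm1$ with $\tau_{i'}\ge j$. By (6), summing over the common part of $J_i$ and $J_i'$ contributes at most

$$C\rho_{\tau_i}\prod_{m<j\le\tau_i}\frac{1+p_j^{\,2-e_i(j)}w_j}{(1-d_j/N_j)(1+p_jw_j)^2}\ \le\ C\rho_{\tau_i}\exp\sum_{m<j\le\tau_i}\frac{\lambda_{e_i(j)}}{N_j},$$

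where $\lambda_e=\langle p^{2-e}\rangle-2\bar p+\delta$. Here (4) is applied on the at most three intervals where $e_i$ is constant. Note that

$$\lambda_0\le\lambda_1=-(\bar p-\delta)\le\lambda_2=-\eta .$$

The two end lineages contribute

$$\frac1{\varpi_{\tau_1}(J_0)\varpi_{\tau_k}(J_{k+1})}\le Ce^{-S_{\tau_1}(J_0)-S_{\tau_k}(J_{k+1})}\,e^{(\bar p-\delta)(t_{\tau_1}-t_m)+(\bar p-\delta)(t_{\tau_k}-t_m)}.$$

For a round $j$, let $U=\{1\le i\le k:\tau_i\ge j\}$. Apart from the two factors $e^{-S}$, the total coefficient of $1/N_j$ in the exponent is

$$\sum_{i\in U}\lambda_{e_i(j)}+(\bar p-\delta)\,|U\cap\{1,k\}|. \tag{15}$$

Suppose first that $U\ne\{1,\dots,k\}$. If $1\in U$, the run of consecutive elements of $U$ starting at $1$ ends at an index with $e_i(j)=1$. Its term cancels one copy of $\bar p-\delta$. The same holds at $k$, and the two runs are distinct. So (15) is at most $-\eta|U\setminus\{1,k\}|$.

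If $U=\{1,\dots,k\}$, then (15) is at most $2-k\eta\le-k\eta/2$. In every case it is at most $-\frac\eta2|U\setminus\{1,k\}|$.

The sum over $\tau_1,\dots,\tau_k$ now factorizes:

$$I\le C\Big(\sum_\tau\rho_\tau e^{-S_\tau(J_0)}\Big)\Big(\sum_\tau\rho_\tau e^{-S_\tau(J_{k+1})}\Big)\Big(\sum_\tau\rho_\tau e^{-\eta(t_\tau-t_m)/2}\Big)^{k-2}.$$

By (A2), this proves (14). From (13), (14) and (A3) we get $\mathbf EZ^2\le C$.

*From paths to a component.* Group the terms of $Z$ by their end nodes, $x$ descending from $v_0$ and $y$ descending from $v_{k+1}$. Write

$$Z=\sum_{x,y}\chi(x)\chi(y)Z_{xy},\qquad Z^*=\sum_{x,y}\chi(x)\chi(y)Z_{xy}^2 .$$

Apply (13) with $J_0'=J_0$ and $J'_{k+1}=J_{k+1}$. The factors $a(J_0)a(J_{k+1})$ cancel, and

$$\mathbf EZ^*\le4\sum_{J_0,J_{k+1}}\mu(J_0)\mu(J_{k+1})I(J_0,J_{k+1})\le C .$$

Let $\chi^*$ be the largest total mass of descendants of $v_0$ in one component. Since $Z_{xy}=0$ unless $x$ and $y$ lie in the same component, the Cauchy–Schwarz inequality gives

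$$Z^2\le Z^*\,\chi^*\sum_y\chi(y). \tag{16}$$

Finally, take $\ell=R(k+2)$ and cut $\Pi$ into $R$ disjoint paths. By (NC), their variables $Z$ have nonpositive covariances. For $R$ large, Chebyshev's inequality shows that one of them is at least $1/4$ with probability at least $1-\varepsilon/2$. By Markov's inequality, with probability at least $1-\varepsilon/2$ all $R$ values of $Z^*$ and of $\sum_y\chi(y)$ are at most $CR/\varepsilon$. Now (16) completes the proof. ∎

**Lemma C.2.** *In each of the following cases there are $K$ and $C$ such that, for all $n\ge m$, some $K$-admissible measure has the stated bound on the mass of a node.*

*(a) If $0\le\sigma\le1$ and $\psi'(\sigma)>0$, then $\chi\le C(m/n)^{\gamma_\sigma}$, where*

$$\gamma_\sigma=1+\frac{\psi(\sigma)-2\sigma\psi'(\sigma)}{1-\delta}.$$

*(b) If $\delta=\delta_c$, then $\chi\le C(m/n)\sqrt{\log n}$.*

*Proof.* (a) Under $\nu_\sigma$, the process $S_j$ has independent increments, mean $\psi'(\sigma)(t_j-t_m)+O(1)$ and variance $O(t_j-t_m)$. Apply Kolmogorov's inequality on dyadic ranges of $t_j-t_m$. For a large constant $B$, the event

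$$|S_j-\psi'(\sigma)(t_j-t_m)|\le B+\tfrac12\psi'(\sigma)(t_j-t_m)\qquad\text{for all }j\in[m,n]$$

has probability at least $1/2$. Let $\mu$ be $\nu_\sigma$ conditioned on it.

Conditions (A1) and (A2) are immediate. Condition (A3) follows from (7), because $\langle(1-p^\sigma)^2\rangle\le1-\bar p<1-\delta$. Finally,

$$\chi\le\frac{2e^{\sigma S_n}}{(\Lambda_{m,n}^{(1)})^\sigma\Lambda_{m,n}^{(\sigma)}}\le Ce^{-(1-\delta+\psi(\sigma)-2\sigma\psi'(\sigma))(t_n-t_m)}.$$

(b) Work under $\nu_0$, extended to all rounds after $m$. Then $S_j=X_j+O(1)$, where

$$X_j=\sum_{m<i\le j}\big(\mathbf 1\{i\in J\}-1/N_i\big)\log p_i .$$

The increments of $X$ are independent, bounded and centered, with variances of order $1/N_i$. Put $t=t_n-t_m$ and $\Gamma_0=\{X_j\ge-1\text{ for all }j\le n\}$. We need three estimates.

First, on $\{X_j\ge-1\}$,

$$\nu_0\big(X_i\ge-1\text{ for }j\le i\le n\mid X_j\big)\le\frac{C(2+X_j)}{\sqrt{1+t_n-t_j}}. \tag{17}$$

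To see this, stop $X$ when it leaves $[-1,h]$, where $h=\sqrt{1+t_n-t_j}$. It leaves at the top with probability at most $C(2+X_j)/h$. By optional stopping for $X^2$, the mean exit time on the clock $t_i-t_j$ is at most $C(2+X_j)h$. Markov's inequality then gives (17).

Second, $\nu_0(\Gamma_0)\ge c/\sqrt{1+t}$. Indeed, with $h=C\sqrt{1+t}$, the walk leaves $[-1,h]$ at the top with probability at least $c/h$. For $C$ large, Kolmogorov's inequality shows that with probability at least $1/2$ it does not then fall by $h$ before time $n$.

Third, $e^{-X_j/2}$ is a submartingale whose drift in round $j+1$ is at least $ce^{-X_j/2}/N_{j+1}$. It is bounded up to the first passage of $X$ below $-1$. So the expected sum of $e^{-X_j/2}/N_{j+1}$ before that passage is at most $C$, from any starting time and height.

These estimates imply

$$\mathbf E_{\nu_0}\Big[\mathbf 1_{\Gamma_0}\sum_\tau\rho_\tau e^{-S_\tau}\Big]\le\frac C{\sqrt{1+t}}\le C\nu_0(\Gamma_0).$$

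For terms with $t_\tau-t_m\le t/2$, use (17) at time $\tau$, the bound $(2+x)e^{-x}\le Ce^{-x/2}$, and the third estimate. For the later terms, use (17) for survival through the first half, and then the third estimate. The term $\tau=n$ is bounded on $\Gamma_0$.

Hence, for large $K$, the event $\Gamma=\Gamma_0\cap\{\sum_\tau\rho_\tau e^{-S_\tau}\le K\}$ has probability at least $c/\sqrt{1+t}$. Let $\mu=\nu_0(\cdot\mid\Gamma)$. Then (A2) holds, and $\chi\le N_m/(N_n\nu_0(\Gamma))$ gives the mass bound. The event $\Gamma$ is decreasing in $J$, so Harris' inequality gives (A1).

It remains to check (A3). We always have $X_{\tau+1}\le C(1+t_\tau-t_m)$. By (17), the conditional probability of $\Gamma$, given any history up to round $(\tau+1)\wedge n$, is at most $C(1+t_\tau-t_m)^{3/2}\nu_0(\Gamma)$. With (6) we get

$$\mathcal E(\mu)\le C\sum_\tau\rho_\tau(1+t_\tau-t_m)^3\frac{N_m}{N_\tau}\le C .$$

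Enlarging $K$ completes the proof. ∎

### D. Proof of Theorem 2.1

*Existence of the limits.* The fraction of nodes of $G_n$ that descend from a fixed subset of $G_m$ is a martingale in $n$, with increments at most $1/N_n$. Let $\mathcal G_m$ be the event that, for every component $\mathcal C$ of $G_m$ and every $n\ge m$, this fraction is at most $|\mathcal C|/N_m+m^{-1/3}$. The maximal Azuma inequality gives

$$\mathbf P(\mathcal G_m^c\mid\mathcal F_m)\le m\,e^{-cm^{1/3}}. \tag{18}$$

So almost surely $\mathcal G_m$ holds for all large $m$.

Let $T_i(n)=(L_n^{(1)}+\dots+L_n^{(i)})/N_n$. On $\mathcal G_m$ we have $T_i(n)\le T_i(m)+im^{-1/3}$ for all $n\ge m$. Thus $\limsup T_i\le\liminf T_i$, and all the $\xi_i$ exist. Part (i) now follows from Appendix B.

*Part (ii).* Here $\psi'(0)>0$. Combine (O2), Lemma C.1 and Lemma C.2(a) with $\sigma=0$. We obtain $c>0$ such that, for large $m$, every node $v$ of $G_m$ and every $n\ge2^\ell m$,

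$$\mathbf P\big(\text{some component of }G_n\text{ contains at least }cN_n/N_m\text{ descendants of }v\mid\mathcal F_m\big)\ge c. \tag{19}$$

Fix $\varepsilon>0$. Let $A_m$ be the set of nodes of $G_m$ in components of size at most $\varepsilon N_m$. Then $\liminf|A_m|/N_m\ge1-\sum_i\xi_i$.

Let $Q_{m,n}$ be the fraction of nodes of $G_n$ that descend from $A_m$ and lie in components of size at least $cN_n/N_m$. By (19),

$$\mathbf EQ_{m,n}\ge c^2\,\mathbf E|A_m|/N_m .$$

There are at most $N_m/c$ such components. On $\mathcal G_m$, with $m^{-1/3}\le\varepsilon$, each has size at most $2\varepsilon N_n$. Hence on $\mathcal G_m$,

$$\limsup_nQ_{m,n}\le\sum_i\xi_i\mathbf 1\{\xi_i\le2\varepsilon\}.$$

Let $n\to\infty$ and then $m\to\infty$, using Fatou's lemma and (18). We obtain

$$c^2\,\mathbf E\Big[1-\sum_i\xi_i\Big]\le\mathbf E\sum_i\xi_i\mathbf 1\{\xi_i\le2\varepsilon\}.$$

The right side tends to zero with $\varepsilon$, which proves (ii).

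*Part (iii).* Fix $\sigma=\sigma(\kappa)\in(-1,0)$ with $(\kappa^\sigma-1)^2<\kappa$, so that (7) applies. If $\varepsilon_\kappa\le\kappa^3|\sigma|$, then $\psi'(\sigma)<0$. Choose $s\in(0,1)$ with $\psi(\sigma+s)<\psi(\sigma)$.

Give the descendants of one node of $G_m$ the masses defined by $\nu_\sigma$. By (7) and the Paley–Zygmund inequality, their total mass is at least $1/2$ with probability at least $c$. By (8) and (10) with $\lambda<0$, for all sufficiently large $n$,

$$\mathbf E\Big[\sum_x\chi(x)(\deg x+1)^s\,\Big|\,\mathcal F_m\Big]\le C .$$

Neither constant depends on $m$. So with probability bounded below, $G_n$ has a node whose degree is at most a fixed constant. By (O1), with probability bounded below, $G_{m'}$ has an isolated node, where $m'=2n$.

The descendants of this node form a union of components. Apply (19) at time $m'$. With probability at least $c$, its event occurs at infinitely many later times. If $\mathcal G_{m'}$ also holds, then some $\xi_i$ lies in $[c/N_{m'},\,1/N_{m'}+(m')^{-1/3}]$.

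Consequently, for each $\varepsilon>0$, the event that some $\xi_i$ lies in $(0,\varepsilon)$ has conditional probability given $\mathcal F_m$ bounded away from zero for all large $m$. By Lévy's zero-one law it holds almost surely. Thus infinitely many $\xi_i$ are positive. Since the sequence is nonincreasing, all of them are. ∎

### E. Proof of the Lower Bounds in Theorems 3.1 and 3.2

*Theorem 3.1 and Theorem 3.2(iii).* In the critical case, take $K$ from Lemma C.2(b). Otherwise take it from Lemma C.2(a), with $\sigma\in(s_*,1]$. Given $\varepsilon$, take $\ell$ and $m_1$ from Lemma C.1.

Let $m$ be the first time after $m_1$ at which the graph contains a path on $\ell$ nodes. By (O2), this stopping time is almost surely finite, and it does not depend on $n$. On $\{m\le n\}$, Lemmas C.1 and C.2 give, with conditional probability at least $1-\varepsilon$,

$$L_n\ge\frac{cn}{m\sqrt{\log n}}\qquad\text{or}\qquad L_n\ge c\Big(\frac nm\Big)^{\gamma_\sigma},$$

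respectively. The first bound completes Theorem 3.1. The second completes Theorem 3.2(iii), because $\gamma_\sigma\to\gamma$ as $\sigma\downarrow s_*$.

*Theorem 3.2(ii).* Let $m=\lceil n^{1-(1-\delta)/4}\rceil$. A node $v$ of $G_m$ survives to time $n$ with probability $a=a(\emptyset)\asymp(m/n)^{\delta/(1-\delta)}$. Let $Y_v$ be the number of its descendants adjacent to it in $G_n$, with $Y_v=0$ if $v$ is deleted. Then $\mathbf EY_v=ay_n$, where

$$y_m=0,\qquad y_j=(1-d_jw_j)(1+p_jw_j)y_{j-1}+w_j .$$

By (4), $y_n\ge c(n/m)^{(\bar p-\delta)/(1-\delta)}\ge cn^{(\bar p-\delta)/4}$.

By (7) with $\sigma=0$, we have $\mathbf EY_v^2\le C(n/m)^2$. By (NC), the $Y_v$ have nonpositive covariances. Therefore

$$\frac{\operatorname{Var}\sum_vY_v}{(\mathbf E\sum_vY_v)^2}\le\frac Cm\Big(\frac nm\Big)^{2/(1-\delta)}\longrightarrow0 .$$

So $\sum_vY_v\ge N_may_n/2$ w.h.p. By Markov's inequality, w.h.p. at most $N_ma\log n$ nodes of $G_m$ survive. One of them has degree at least $y_n/(2\log n)$, which proves the claim. ∎

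### F. Proof of Theorems 3.3 and 4.1

Write $N=N_n$ and $k=\lceil\log N/\log\log N\rceil$. If $r>0$, put $\zeta=\delta-\bar p$ and $m_0=k^3$. If $r=0$, put $\zeta=1-p_{\max}$ and $m_0=0$. For large $N$, $j\ge i\ge m_0$ and $1\le h\le k$, we have $N_i\ge k$ and

$$(\Lambda^{(1)}_{i,j})^h\le Ce^{-h\zeta(t_j-t_i)}. \tag{20}$$

For $r>0$ this follows from (4). For $r=0$ it follows from $\Lambda^{(1)}_{j-1,j}=1-(1-p_j)/N$.

Let $B$ be a large constant. Choose $m$ such that $t_n-t_m$ is within $1$ of $B\log\log N$. We show that each component of $G_n$ has fewer than $k$ ancestors in $G_m$, and then bound the number of their descendants.

*Step 1: Counting trees.* Let $X_j(h)$ be the maximum, over trees on $h$ labeled vertices, of the expected number of embeddings of the tree in $G_j$. Then $X_j(1)\le N$ and $X_{m_0}(h)\le N_{m_0}^h$. For $h\ge2$,

$$X_j(h)\le(\Lambda^{(1)}_{j-1,j})^hX_{j-1}(h)+h^2w_jX_{j-1}(h-1). \tag{21}$$

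To see this, note that an embedding using the new node but not its parent comes from an old embedding, and needs at least one successful coin. Together with the surviving old embeddings, these contribute a factor at most $(1-hd_j/N_j)(1+hp_jw_j)$, which gives the first term. If the new node and its parent are both used, identify their two positions. The resulting graph is connected, so it has a spanning tree on $h-1$ vertices. This gives the second term.

Put $b_j=1+N_{m_0}e^{-\zeta(t_j-t_{m_0})/2}$. Iterate (21) in $j$, using (20) and $b_i\le b_je^{\zeta(t_j-t_i)/2}$ for $i\le j$. Induction on $h$ gives

$$X_j(h)\le N(Ck^2b_j)^h .$$

In both cases $b_m\le2$ for large $N$. There are at most $k^k$ labeled trees on at most $k$ vertices. Hence the expected number of trees in $G_m$ with at most $k$ nodes is at most $Nk^{4k}\le N^6$.

*Step 2: Sizes of families.* For a set $A$ of nodes of $G_m$ and $\sigma\in\{0,1\}$, let $W_j=W_j^{(\sigma)}(A)$ be the sum of $\varpi_j(J)^\sigma$ over the descendants of $A$ in $G_j$. Put $g_j=\Lambda^{(\sigma)}_{j-1,j}$, which is at least $1/2$.

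Every summand of $W_j$ is at most one. Apply $e^z\le1+z+z^2$, valid for $z\le1$, to the duplication and then to the deletion. For $0<\lambda\le1$ this gives

$$\mathbf E[e^{\lambda W_j}\mid\mathcal F_{j-1}]\le\exp\{\lambda(g_j+C_0\lambda/N_j)W_{j-1}\}.$$

Set $\varphi_m=1$ and $\varphi_j=\max\{1,\ g_j\varphi_{j-1}+2C_0/N_j\}$. Then $e^{W_j/\varphi_j}$ is a supermartingale, so

$$\mathbf P(W_n>x\varphi_n\mid\mathcal F_m)\le e^{|A|-x}. \tag{22}$$

For $\sigma=1$, (20) gives $\varphi_n\le C$. For $\sigma=0$, we have $\varphi_n\le C(1+t_n-t_m)N_n/N_m$.

*Step 3: Few ancestors.* Write $W_v=W_n^{(1)}(\{v\})$. By (22), w.h.p. $W_v\le C\log N$ for all $v$.

Say that an edge $vv'$ of $G_m$ *persists* if some descendants of $v$ and $v'$ are adjacent in $G_n$. Given all deletions and parents, distinct edges use distinct coins. They therefore persist independently, with probabilities at most $W_vW_{v'}$.

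Take a tree on $k$ nodes in $G_m$ and root it. For each edge, bound the factor of the endpoint nearer the root by $C\log N$. By (NC), the probability that all its edges persist and $\max_vW_v\le C\log N$ is at most

$$(C\log N)^{k-1}\,\mathbf E\prod_{v\ne\text{root}}W_v\le\big(C\log N\cdot\Lambda^{(1)}_{m,n}\big)^{k-1}\le N^{-7},$$

provided $B$ is large. By Step 1, w.h.p. no tree on $k$ nodes persists. The ancestors of a component of $G_n$ are connected by persisting edges, so w.h.p. there are fewer than $k$ of them.

Now apply (22), with $\sigma=0$ and $x=8\log N$, to all connected sets of fewer than $k$ nodes in $G_m$. Using Step 1 again, w.h.p.

$$L_n\le C\,\frac{N_n}{N_m}\log N\log\log N .$$

If $r>0$, then $N_n/N_m\le C(\log N)^{B}$, which proves Theorem 3.3. If $r=0$, then $N_n=N_m$, which proves the upper bound in Theorem 4.1.

*Step 4: The lower bound for $r=0$.* Put each new node in the place of the deleted one. The edges between parents and children then evolve as the Markov chain of [9], whose stationary law is the Moran forest. After $3N\log N$ rounds, w.h.p. every place has been refilled. On that event, these edges form the same forest as the chain started from stationarity and driven by the same choices.

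By [9, Theorem 1.3], the size of the largest tree of the Moran forest, divided by $\log N$, converges in probability to $(1-\log(e-1))^{-1}>2$. This tree is contained in a component of $G_n$. ∎
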